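# A Short Proof of Dual Convergence for the Modified Barrier Function Method

Claude

*Autonomous unpublished manuscript*

*We give a short proof of Krumke's theorem that the multipliers of the Modified Barrier Function Method (MBFM) converge to a dual optimal solution. The setting is a convex quadratic program with a nonempty bounded solution set, with penalty parameters bounded away from zero. The proof applies $1+t\le e^t$ to the update formula and then uses the shape of the function $t^ae^{-t}$. The monotone quantity is an exponential of the familiar Kullback–Leibler distance, but no proximal reformulation and no ascent property of the dual values are needed. We also recover Krumke's results on primal convergence (for a unique solution, given strict complementarity or a linear objective) and on the dual rate for linear programs.*

## 1. Foundations

Let $Q$ be a symmetric positive semidefinite $n\times n$ matrix, and let $A$ be an $m\times n$ matrix with rows $a_1^T,\dots,a_m^T$. We study the program

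$$
\text{(QP)}\qquad \min\ q(x):=\tfrac12x^TQx+c^Tx\quad\text{subject to}\quad Ax\ge b,
$$

with optimal value $q^*$ and solution set $S^*$. As in Krumke's paper [8], the following hypothesis is in force throughout.

**Assumption A:** $S^*$ is nonempty and bounded.

For $\lambda\ge0$ put $L(x,\lambda):=q(x)-\lambda^T(Ax-b)$ and $d(\lambda):=\inf_{x\in\mathbb R^n}L(x,\lambda)$. The dual program is

$$
\text{(D)}\qquad \max_{\lambda\ge0}\ d(\lambda).
$$

We use the Kuhn–Tucker Theorem for affine constraints [13, §28]: every $x^*\in S^*$ has a *multiplier*, that is, a vector $\mu\ge0$ with $Qx^*+c=A^T\mu$ and $\mu^T(Ax^*-b)=0$. For every $\lambda\ge0$ we have $d(\lambda)\le L(x^*,\lambda)\le q^*$, and both inequalities are equalities exactly when $\lambda$ is a multiplier of $x^*$. Hence the solution set of (D) is the nonempty set $\Lambda^*:=\{\lambda\ge0:d(\lambda)=q^*\}$, and it consists of the multipliers of $x^*$.

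The MBFM of Polyak [10] starts from any $\lambda^0>0$ and uses any penalty parameters $k^\nu\ge\varepsilon>0$. In step $\nu$ it chooses a minimizer $x^\nu$ of $\mathcal F(\cdot,\lambda^\nu,k^\nu)$, where

$$
\mathcal F(x,\lambda,k):=q(x)-\frac1k\sum_{j=1}^m\lambda_j\log\bigl(1+k(a_j^Tx-b_j)\bigr)
$$

and $\mathcal F:=+\infty$ if one of the logarithms is undefined. With $s^\nu:=Ax^\nu-b$, the next vector $\lambda^{\nu+1}>0$ is defined by

$$
\lambda_j^\nu=\lambda_j^{\nu+1}\,(1+k^\nu s_j^\nu),\qquad j=1,\dots,m. \tag{1}
$$

The condition $\nabla_x\mathcal F(x^\nu,\lambda^\nu,k^\nu)=0$ says that the gradient of the convex function $L(\cdot,\lambda^{\nu+1})$ vanishes at $x^\nu$. Thus

$$
Qx^\nu+c=A^T\lambda^{\nu+1}\qquad\text{and}\qquad d(\lambda^{\nu+1})=L(x^\nu,\lambda^{\nu+1}). \tag{2}
$$

The existence of $x^\nu$ is taken for granted in [8], and it is the only point at which we need $S^*$ to be bounded. To verify it, let $\lambda>0$ and $x^*\in S^*$. The level set $\{x:\mathcal F(x,\lambda,k)\le q^*\}$ is closed and convex and contains $x^*$. If it were unbounded, it would contain a ray $x^*+th$, $t\ge0$, with $h\ne0$. Finiteness of $\mathcal F$ on the ray gives $Ah\ge0$, so the ray is feasible and $0\le q(x^*+th)-q^*=O(\log t)$ as $t\to\infty$. A polynomial with this growth is constant, so the ray would lie in $S^*$, contrary to Assumption A. The level set is therefore compact, and a minimizer exists.

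Convergence of the MBFM was first proved under regularity conditions in [10]. Such conditions were weakened or removed by Jensen and Polyak [7], by Powell [12] for linear programs, and by Krumke [8]. The proof in [8] identifies the method with a proximal iteration for (D), shows that $d(\lambda^\nu)$ is nondecreasing, and introduces the set on which $d$ is at least $\lim d(\lambda^\nu)$. It then obtains convergence from the monotonicity of the distance

$$
\mathcal D(\mu,\lambda)=\sum_{j=1}^m\bigl(\mu_j\log(\mu_j/\lambda_j)-\mu_j+\lambda_j\bigr)
$$

for $\mu$ in that set, and it still has to identify the limit as optimal. The shortest earlier route known to us is the general theory of entropy-like proximal methods [5, 6, 11, 14, 2], which is the work closest to ours. It also combines the proximal reformulation, the monotonicity of the objective values, an estimate for $\mathcal D$, and the behaviour of $\mathcal D$ at the boundary of the orthant.

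We owe two ideas to earlier work. First, the function $P_\mu$ used below is a constant multiple of $e^{-\mathcal D(\mu,\cdot)}$, so Lemma 1 is a multiplicative form of the known estimate. (Also, $P_\mu$ is a Poisson likelihood, and $-\log P_\mu$ is Volterra's Lyapunov function; see [1] for the link between Lotka–Volterra systems and proximal methods.) Second, reusing a monotonicity estimate at a cluster point is the classical Fejér–Opial device, cf. [9].

Our contribution is to shorten the argument. The estimate is read off directly from (1) and (2), and it gives boundedness, optimality and convergence on its own. The proximal problem, the ascent step and the auxiliary set drop out. Since $P_\mu$ is finite and continuous on the closed orthant, the boundary needs no separate treatment. Section 2 contains the whole proof and does not depend on Sections 3 and 4.

## 2. Convergence of the Multipliers

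For $a\ge0$, the function $t\mapsto t^ae^{-t}$ (with $t^0:=1$) is continuous on $[0,\infty)$, increases strictly up to $t=a$, and then decreases strictly to zero. So for each $\mu\ge0$ the product

$$
P_\mu(\lambda):=\prod_{j=1}^m\lambda_j^{\mu_j}e^{-\lambda_j},\qquad\lambda\ge0,
$$

is continuous, tends to zero as $\|\lambda\|\to\infty$, and has $\mu$ as its only maximizer. We write $g_\nu:=q^*-d(\lambda^\nu)\ge0$ for the dual gap.

**Lemma 1.** *For all $\mu\in\Lambda^*$ and $\nu\ge0$ we have $P_\mu(\lambda^{\nu+1})\ge e^{k^\nu g_{\nu+1}}P_\mu(\lambda^\nu)$.*

*Proof.* By $q^*=d(\mu)\le L(x^\nu,\mu)$ and (2),

$$
g_{\nu+1}\le L(x^\nu,\mu)-L(x^\nu,\lambda^{\nu+1})=(\lambda^{\nu+1}-\mu)^Ts^\nu. \tag{3}
$$

Using (1), then $1+t\le e^t$, and then (3), we get

$$
\frac{P_\mu(\lambda^\nu)}{P_\mu(\lambda^{\nu+1})}
=\prod_{j=1}^m(1+k^\nu s_j^\nu)^{\mu_j}\,e^{-k^\nu\lambda_j^{\nu+1}s_j^\nu}
\le e^{k^\nu(\mu-\lambda^{\nu+1})^Ts^\nu}\le e^{-k^\nu g_{\nu+1}}.\qquad\square
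$$

**Theorem 1** (Theorem 1 of [8]). *Under Assumption A, for every $\lambda^0>0$ and all parameters $k^\nu\ge\varepsilon>0$, the sequence $(\lambda^\nu)_\nu$ converges to an optimal solution $\lambda^*$ of* (D).

*Proof.* Take any $\mu\in\Lambda^*$. By Lemma 1, the positive bounded sequence $P_\mu(\lambda^\nu)$ is nondecreasing, so it has a positive limit. Since $P_\mu$ vanishes at infinity, $(\lambda^\nu)_\nu$ is bounded. Since the quotients $P_\mu(\lambda^{\nu+1})/P_\mu(\lambda^\nu)\ge e^{\varepsilon g_{\nu+1}}\ge1$ tend to $1$, we have $d(\lambda^\nu)\to q^*$.

Let $\lambda^*=\lim_i\lambda^{\nu_i}$ be a cluster point. For every $x$ we have $L(x,\lambda^*)=\lim_iL(x,\lambda^{\nu_i})\ge\lim_id(\lambda^{\nu_i})=q^*$. Hence $\lambda^*\in\Lambda^*$.

Now apply Lemma 1 with $\mu=\lambda^*$. The sequence $P_{\lambda^*}(\lambda^\nu)$ is monotone, and a subsequence tends to the maximum value $P_{\lambda^*}(\lambda^*)$, so the whole sequence does. Every cluster point of the bounded sequence $(\lambda^\nu)_\nu$ therefore maximizes $P_{\lambda^*}$, and so equals $\lambda^*$. $\square$

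**Remark.** The condition $k^\nu\ge\varepsilon$ can be relaxed in Theorem 1 to $k^\nu>0$ and $\sum_\nu k^\nu=\infty$. Indeed, Lemma 1 gives $\sum_\nu k^\nu g_{\nu+1}<\infty$, hence $\liminf g_\nu=0$, and it suffices to take the cluster point along a subsequence with $g_{\nu_i}\to0$. The quadratic structure was not used in this section either. The same proof applies to a differentiable convex objective and differentiable concave constraint functions on $\mathbb R^n$, provided that the iterates exist and the dual has an optimal solution. In that case $q^*$ stands for the dual optimal value.

The next two sections use the following by-product.

**Corollary 1.** *If $\mu\in\Lambda^*$ and $\mu_j>0$, then $\lambda_j^*>0$.*

*Proof.* Lemma 1 and continuity give $P_\mu(\lambda^*)\ge P_\mu(\lambda^0)>0$. $\square$

## 3. Convergence of the Primal Iterates

A multiplier $\mu$ of $x^*$ is *strictly complementary* if $\mu_j>0$ for every $j$ with $a_j^Tx^*=b_j$. By the theorem of Goldman and Tucker [3], every solvable linear program has an optimal solution with such a multiplier.

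**Theorem 2** (Theorem 2 of [8]). *Let $k^\nu\ge\varepsilon>0$ and $S^*=\{x^*\}$. If $Q=0$, or if $x^*$ has a strictly complementary multiplier, then $x^\nu\to x^*$.*

*Proof.* In both cases $x^*$ has a strictly complementary multiplier $\mu$. Let $B:=\{j:a_j^Tx^*=b_j\}=\{j:\mu_j>0\}$. For $j\in B$, Corollary 1 gives $\lambda_j^*>0$, so by (1)

$$
a_j^T(x^\nu-x^*)=s_j^\nu=\frac1{k^\nu}\Bigl(\frac{\lambda_j^\nu}{\lambda_j^{\nu+1}}-1\Bigr)\to0 .
$$

Since $\lambda^*$ is a multiplier of $x^*$, (2) also gives $Q(x^\nu-x^*)=A^T(\lambda^{\nu+1}-\lambda^*)\to0$.

It remains to show that the linear map $h\mapsto\bigl(Qh,(a_j^Th)_{j\in B}\bigr)$ is injective. Let $h$ lie in its kernel. Then $x^*+th$ is feasible for small $t>0$, and $q(x^*+th)=q^*+t\mu^TAh=q^*$. Uniqueness of $x^*$ forces $h=0$. $\square$

## 4. Rate of Convergence for Linear Programs

Let $Q=0$. Then $d(\lambda)=b^T\lambda$ for all $\lambda\ge0$ with $A^T\lambda=c$, and by (2) this applies to $\lambda^\nu$ for $\nu\ge1$. We argue with an error bound, following the approach of [15, 6]. Hoffman's theorem [4] states that the distance from a point to the solution set of a fixed consistent system of linear equations and inequalities is at most a constant $H$ times the largest violation at that point.

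**Theorem 3** (cf. Theorem 3 of [8]). *Let $Q=0$, let Assumption A hold, and let $k^\nu\ge\varepsilon>0$. There is a constant $C>0$, which may depend on the data and on the run of the method but not on $\nu$, such that*

$$
g_{\nu+1}\le\frac{g_\nu}{1+k^\nu/C}\qquad\text{for all }\nu\ge1 .
$$

*In particular, $b^T\lambda^\nu\to q^*$ at least linearly, and superlinearly if $k^\nu\to\infty$.*

*Proof.* We have $\Lambda^*=\{\lambda:\lambda\ge0,\ A^T\lambda=c,\ b^T\lambda\ge q^*\}$. The point $\lambda^{\nu+1}$ can violate only the last condition, and the violation is $g_{\nu+1}$. So there is $\mu^\nu\in\Lambda^*$ with $\|\lambda^{\nu+1}-\mu^\nu\|\le Hg_{\nu+1}$, and therefore $\mu^\nu\to\lambda^*$.

The quotient $\mu_j^\nu/\lambda_j^{\nu+1}$ tends to $1$ if $\lambda_j^*>0$, and it is zero otherwise, by Corollary 1. It is thus bounded, and for some $C>0$

$$
\sum_{j=1}^m\frac{(\lambda_j^{\nu+1}-\mu_j^\nu)^2}{\lambda_j^{\nu+1}}
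\le Hg_{\nu+1}\sum_{j=1}^m\Bigl|1-\frac{\mu_j^\nu}{\lambda_j^{\nu+1}}\Bigr|\le Cg_{\nu+1}. \tag{4}
$$

For $\nu\ge1$, the identity $A^T(\lambda^\nu-\lambda^{\nu+1})=0$ and (1) give

$$
g_\nu-g_{\nu+1}=(\lambda^\nu-\lambda^{\nu+1})^Ts^\nu=k^\nu\sum_{j=1}^m\lambda_j^{\nu+1}(s_j^\nu)^2. \tag{5}
$$

Apply the Cauchy–Schwarz inequality to (3) with $\mu=\mu^\nu$, and insert (4) and (5). This yields $k^\nu g_{\nu+1}^2\le Cg_{\nu+1}(g_\nu-g_{\nu+1})$. If $g_{\nu+1}>0$, the claim follows on dividing by $g_{\nu+1}$. If $g_{\nu+1}=0$, it is trivial. $\square$
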